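\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}

\title{On Achieving the Capacity of the Bandlimited Gaussian Channel With a Fixed Optical Filter and One Square-Law Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-law detection of a bandlimited waveform is known to cost at most one bit per complex dimension. We show that, for additive white Gaussian optical noise, the cost is zero if a suitable passive rational filter precedes the photodiode. One fixed filter works at every signal-to-noise ratio (SNR), with no carrier and no local oscillator. The capacity equals $\log(1+\mathrm{SNR})$ for noiseless electronics, and tends to this value as the electrical noise vanishes. The reason is that the filtered Gaussian waveform, whose spectrum has an isolated zero of large finite order, is almost surely determined by its magnitude up to a constant phase. The required order is not computed.
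\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{photodiode} responds to the squared magnitude of the optical field, whereas a coherent receiver measures the field itself. The phase discarded in square-law detection (SLD) is not arbitrary when the field is bandlimited. Two such fields with the same magnitude differ essentially by the reflection of some of their complex zeros \cite{akutowicz,walther}, and there is about one zero per complex dimension.

Mecozzi and Shtaif \cite{ms} deduced that SLD loses at most one bit per dimension relative to coherent detection. Tasbihi and Kschischang \cite{tk} treated time-limited signals, counting the ambiguities by means of Blaschke products. To our knowledge, one bit is still the best published bound for the complex Gaussian channel. For real alphabets, a gap of $0.26$ bit has been reached in simulations \cite{plabst}. The counting argument leaves open whether a receiver with a single photodiode must lose anything at all.

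There are several known ways to suppress the ambiguity. The Kramers--Kronig receiver \cite{kk} spends transmit power on a carrier, and optical extraction of the carrier \cite{zhu} is a way to reduce this expense. Carrier-free receivers use several photodiodes and a dispersive element \cite{chen}. For signals of a fixed finite length, knowledge of one coefficient gives uniqueness almost everywhere \cite{bp}. That statement is algebraic and has no uniformity in the length, so it gives no coding theorem when the measurements have finite precision.

We prove that one photodiode attains the full coherent capacity of the bandlimited additive white Gaussian noise channel, provided that a certain passive rational filter is placed in front of it. The filter depends neither on the SNR nor on the desired distance from capacity, and it has no stopband. The result survives a small electrical noise, which is sent to zero \emph{after} the block length is sent to infinity. The definition of direct detection in \cite{ms} allows only band-pass and all-pass filtering, so our receiver has one more passive element than theirs. We make no claim about the capacity without that element.

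The coding theorem rests on a uniqueness theorem for phase retrieval. A typical filtered waveform shares its magnitude with uncountably many bandlimited waveforms, yet none of the others is typical. This resembles the rigidity of Gaussian zeros \cite{gp}, with the difference that we must exclude changes of infinitely many zeros at once.

Sec.~\ref{sec:setup} gives the model and the two main theorems. Secs.~\ref{sec:zeros} and~\ref{sec:blaschke} contain the probabilistic and the complex-analytic tools. Uniqueness is proved in Sec.~\ref{sec:unique} and the coding theorem in Sec.~\ref{sec:capacity}. Sec.~\ref{sec:discussion} discusses what remains open.

Logarithms are natural unless a base is shown. We write $z=x+iy$ and $\alpha=x_\alpha+iy_\alpha$, and a bar denotes conjugation. Fourier transforms are normalized by $f(z)=\int\hat f(\omega)e^{i\omega z}\dd\omega$, and the \emph{spectrum} of $f$ is the support of $\hat f$. The space $H^2$ consists of the functions in $L^2(\R)$ with spectrum in $[0,\infty)$. Complex Gaussian variables are centered and circularly symmetric. The positive constants $c$ and $C$ change from line to line. They may depend on the filter parameter $\eta$, but never on the filter order $k$, the length $n$, or the density $\delta$ introduced below.

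\section{Problem Setup}\label{sec:setup}

Time is scaled so that the band is $|\omega|\le1$. A codeword $(X_1,\dots,X_n)\in\C^n$ satisfies $\sum|X_j|^2\le nP$, and $X_j=0$ for all other $j\in\mathbb Z$. After ideal band-pass filtering, the Nyquist samples of the received field are
\[
Z_j=X_j+V_j,\qquad j\in\mathbb Z,
\]
where the $V_j$ are independent standard complex Gaussian variables. The coherent capacity is $\log(1+P)$ per complex dimension.

The field then passes through the filter $G=G_0H_k$, where $0<\eta\le1/2$,
\begin{equation}\label{eq:filter}
G_0(\omega)=\frac{\eta^2(1-\omega^2)}{(\eta+i(1+\omega))^3},
\qquad
|H_k(\omega)|^2=\frac{(4\omega)^{2k}}{1+(4\omega)^{2k}}.
\end{equation}
Here $G_0$ is a resonator at the lower band edge, and $H_k$ is the Butterworth filter of order $k$ with a notch at $\omega=0$. The filter $G$ is rational, causal and stable, and $|G|\le1$. Its only zero in $(-1,1)$ is the notch. Its output is
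\[
Y(t)=\sum_jZ_j\,g(t-\pi j),\qquad g(t)=\frac12\int_{-1}^1G(\omega)e^{i\omega t}\dd\omega .
\]
The decoder observes
\[
S_l=|Y(\pi l/2)|^2+\varepsilon W_l,\qquad 1\le l\le 2n,
\]
where the $W_l$ are independent standard real Gaussian variables, independent of everything else. Let $C_{\rm sld}(P,\varepsilon)$ be the supremum of the rates achievable with vanishing error probability.

If the $Z_j$ are independent and identically distributed (i.i.d.) Gaussian, then, up to a scale factor, $Y$ is the stationary Gaussian process with
\begin{equation}\label{eq:cov}
\E\,Y(z)\overline{Y(z')}=\int_{-1}^1|G(\omega)|^2e^{i\omega(z-\bar z')}\dd\omega .
\end{equation}

\begin{theorem}\label{thm:unique}
There are $\eta\in(0,1/2]$ and $k_0$ such that the following holds for every $k\ge k_0$. Let $Y$ and $\tilde Y$ be jointly stationary processes, each Gaussian with covariance \eqref{eq:cov}, such that $|Y|=|\tilde Y|$ on $\R$. Then, almost surely, $\tilde Y/Y$ is a constant function of modulus one.
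\end{theorem}

\begin{theorem}\label{thm:capacity}
For these $\eta$ and $k$, and for every $P>0$,
\[
C_{\rm sld}(P,0)=\lim_{\varepsilon\to0}C_{\rm sld}(P,\varepsilon)=\log(1+P).
\]
The same holds if $G$ is multiplied by a known all-pass factor, such as chromatic dispersion.
\end{theorem}

The proof of Theorem~\ref{thm:unique} compares energy with entropy over many scales, in the spirit of \cite{fs}. Reflecting a zero leaks energy into the notch. We describe a set of reflected zeros by a tree of time intervals. If the tree has $N$ nodes, there are about $e^{CN}$ candidate sets, and each of them keeps the notch intact with probability at most $e^{(C-ck)N}$. The resonator makes the reflected zeros sparse enough for the second estimate to hold.

\section{On the Zeros of the Filtered Waveform}\label{sec:zeros}

In Secs.~\ref{sec:zeros}--\ref{sec:unique}, $Y$ has covariance \eqref{eq:cov}. It is a Gaussian entire function whose zeros are almost surely simple and nonreal \cite{hkpv}. Put $\sigma(z)^2=\E|Y(z)|^2$. The function $\log\sigma$ depends only on $y$ and is $1$-Lipschitz. Since $|G|^2$ has double zeros at $\pm1$, and $|H_k|^2\ge1/2$ for $|\omega|\ge1/4$,
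\begin{equation}\label{eq:sigma}
c\le \sigma(z)\,e^{-|y|}(1+|y|)^{3/2}\le C .
\end{equation}
The zeros have intensity $(2\pi)^{-1}\Delta\log\sigma$ \cite[Sec.~2.4]{hkpv}. Integrating in $y$, we find that the expected number of zeros with $y>-1$, per unit time, is
\begin{equation}\label{eq:sparse}
\frac1{2\pi}\,\frac{\int_{-1}^1(1+\omega)|G|^2e^{2\omega}\dd\omega}{\int_{-1}^1|G|^2e^{2\omega}\dd\omega}\le C_0\eta .
\end{equation}
The constant $C_0$ is absolute, because the two integrals are of order $\eta^2$ and $\eta$.

A \emph{dyadic interval} is $Q=[x_Q,x_Q+|Q|)$ with $|Q|\in\{1,2,4,\dots\}$ and $x_Q\in|Q|\mathbb Z$. Its \emph{cell} $K_Q$ is $Q\times[-1,1]$ if $|Q|=1$, and $Q\times\{|Q|/2<|y|\le|Q|\}$ otherwise. The cells partition $\C$. Let $K_Q^*$ be the $|Q|/4$-neighborhood of $K_Q$, and let $\avg_Q$ denote the area average over $K_Q^*$.

Fix a smooth function $\chi\ge0$, not identically zero, with support in $(-1/4,-1/8)$, and put $\psi(\zeta)=\int\chi(\omega)e^{i\omega\zeta}\dd\omega$. For $|Q|=\ell$, the notch is tested by
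\begin{equation}\label{eq:test}
\tau_Q(f)=\frac{\ell^{k-1/2}}{2\pi}\int_\R f(t)\,\psi\Big(\frac{x_Q-t}{\ell}\Big)\dd t
=\ell^{k+1/2}\int\hat f(\omega)\chi(\ell\omega)e^{i\omega x_Q}\dd\omega .
\end{equation}
Let $N_Q$ be the number of zeros of $Y$ in $K_Q$, and let
\[
M_Q=\sup_{\operatorname{dist}(z,K_Q)\le|Q|/8}\log^+\frac{|Y(z)|}{\sigma(z)},
\qquad
D_Q=\max_{\beta\in K_Q:\,Y(\beta)=0}\log^+\frac{\sigma(\bar\beta)}{|Y(\bar\beta)|},
\]
with $D_Q=0$ if $N_Q=0$. A large $D_Q$ signals a zero whose reflection is hard to notice.

We use the following decoupling inequality \cite[Theorem~1]{cdp}. If jointly Gaussian standard complex variables $\zeta_j$ have covariance matrix at most $p$ times the identity, then $\E\prod F_j(\zeta_j)\le\prod(\E F_j(\zeta_j)^p)^{1/p}$ for all measurable $F_j\ge0$.

\begin{theorem}\label{thm:moments}
There is $\lambda_0\in(0,1)$, independent of $k$, such that for every finite family $\mathcal T$ of dyadic intervals,
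\[
\E\exp\Big(\lambda_0\sum_{Q\in\mathcal T}\big(N_Q+M_Q+D_Q+|\tau_Q(Y)|^2\big)\Big)\le e^{C|\mathcal T|}.
\]
\end{theorem}

\begin{proof}
By H\"older's inequality, the four terms may be treated separately.

\emph{The tests.} The functions $\chi(\ell\omega)$ have disjoint supports, on which $|G|\le\ell^{-k}$. For fixed $\ell$, the exponentials $e^{i\omega x_Q}$ are orthogonal on an interval of length $2\pi/\ell$. So the covariance matrix of the $\tau_Q(Y)$ has norm at most $C$, which suffices.

\emph{Correlations.} Let $G_1$ be $G_0/\sqrt2$ times a smooth cutoff with values in $[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one outside $[-1/2,1/2]$. Then $|G_1|\le|G|\le|G_0|$, so every covariance matrix of $Y$ lies between the corresponding matrices for $G_1$ and $G_0$. For these two filters, three integrations by parts bound \eqref{eq:cov} by $Ce^{|y+y'|}(1+|z-\bar z'|)^{-3}$. If $z\in K_Q^*$ and $z'\in K_{Q'}^*$, then this bound, divided by $\sigma(z)\sigma(z')$, is at most
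\begin{equation}\label{eq:decay}
\frac{C\,(|Q||Q'|)^{3/2}}{(|x_Q-x_{Q'}|+|Q|+|Q'|)^3}.
\end{equation}
The sum of \eqref{eq:decay} over all $Q'$ of length $2^j|Q|$ is at most $C2^{-|j|/2}$. Hence, for any choice of points $z_Q\in K_Q^*$, decoupling applies to the variables $Y(z_Q)/\sigma(z_Q)$ with $p=C$.

Put $\Gamma(z)=\log|Y(z)|-\E\log|Y(z)|$. Its law does not depend on $z$ and has exponential tails. Jensen's inequality and decoupling give, for $0<\lambda\le c$ and any deterministic functions $|a_Q|\le C$,
\begin{equation}\label{eq:gamma}
\E\exp\Big(\lambda\sum_{\mathcal T}\avg_Q|\Gamma|\Big)\le e^{C|\mathcal T|},
\qquad
\E\exp\Big(\lambda\sum_{\mathcal T}\avg_Q(a_Q\Gamma)\Big)\le e^{C\lambda^2|\mathcal T|}.
\end{equation}

\emph{The terms $M_Q$ and $N_Q$.} By \eqref{eq:sigma}, $\log\sigma$ is within $C$ of an affine function on each component of $K_Q^*$. Subharmonicity of $\log|Y|$ gives $M_Q\le C+C\avg_Q|\Gamma|$. Take a smooth $\varphi$ with values in $[0,1]$, supported in $K_Q^*$, equal to one on $K_Q$, and with $|\Delta\varphi|\le C|Q|^{-2}$. Then
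\[
N_Q\le\frac1{2\pi}\int\Delta\varphi\,\log|Y|\le C+C\avg_Q|\Gamma| .
\]
Now apply \eqref{eq:gamma}.

\emph{The term $D_Q$.} Let
\[
F(z)=\Big(\frac{|Y(z)|}{\sigma(z)}+\frac{|Y(\bar z)|}{\sigma(\bar z)}\Big)^{-5/2},
\qquad \Xi_Q=\avg_QF .
\]
Suppose that $D_Q>0$ is attained at $\beta$. By Cauchy's estimate, $F\ge ce^{5D_Q/2}$ on the disk of radius $|Q|e^{-D_Q-M_Q}/16$ about $\beta$. Therefore
\begin{equation}\label{eq:D}
D_Q\le2\log(1+\Xi_Q)+4M_Q+C .
\end{equation}
For $z\in K_Q^*$, define $\zeta=(\zeta_1,\zeta_2)$ by
\[
\zeta=\Big(\frac{Y(z)}{\sigma(z)},\frac{Y(\bar z)}{\sigma(\bar z)}\Big)\ \text{ if }|Q|\ge2,
\qquad
\zeta=\Big(Y(z),\frac{Y(z)-Y(\bar z)}{z-\bar z}\Big)\ \text{ if }|Q|=1 .
\]
In both cases $F\le C\min(1,|y|)^{-3/4}|\zeta_1|^{-7/4}|\zeta_2|^{-3/4}$. For the filter $G_1$, the covariance of $\zeta$ is at least $c$ times the identity. This follows from compactness for bounded $y$, and from the decay of the correlation of $Y(z)$ and $Y(\bar z)$ for large $|y|$. The cross-covariances between different cells obey \eqref{eq:decay}, where Cauchy's estimate handles the divided differences.

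Color $Q$ by the residues of $\log_2|Q|$ and $x_Q/|Q|$ modulo a large constant. Within one color the off-diagonal row sums are small. So, with one point in each $K_Q^*$, the joint covariance of the vectors $\zeta$ is at least $c$ times the identity, first for $G_1$ and hence for $G$. These vectors are therefore the sum of an i.i.d.\ Gaussian vector of variance $c$ and an independent vector. Negative moments of order less than two of a complex Gaussian variable are bounded uniformly over shifts, and $|y|^{-3/4}$ is locally integrable. Hence $\E\prod\Xi_Q\le C^j$ for any $j$ intervals of one color. Expanding $\prod(1+\Xi_Q)$, applying H\"older's inequality over the colors, and using \eqref{eq:D} completes the proof.
\end{proof}

Let $n$ be a power of two, and let $I=[0,n)$. Two dyadic intervals are \emph{adjacent} if one is a half of the other, or if they are neighbors of equal length. This graph has degree at most five, so at most $25^N$ connected families of size $N$ contain $I$. A \emph{tree} is a nonempty family of dyadic subintervals of $I$ that is closed under passing to larger dyadic subintervals of $I$.

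Let $\kappa$ be the absolute constant of Theorem~\ref{thm:interp} below. The next theorem fixes $\eta$.

\begin{theorem}\label{thm:typical}
For a sufficiently small absolute $\eta$, both of the following statements hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(i)] Every connected family $\mathcal T\ni I$ satisfies $\sum_{\mathcal T}(M_Q+D_Q+|\tau_Q(Y)|^2)\le C(|\mathcal T|+\sqrt n)$.
\item[(ii)] Let $T$ be any tree, and let $\mathcal S\subset T$ consist of disjoint intervals of total length $s$. Let $T^+$ be $T$ together with all dyadic subintervals of members of $\mathcal S$. Then the cells of $T^+$ contain at most $\kappa s/8+C(|T|+\sqrt n)$ zeros of $Y$ with $y>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:moments}, Markov's inequality and a union bound.

For (ii), choose cutoffs $\varphi_Q$ as above, now supported in $K_Q^*\cap\{y>-1\}$ and equal to one on the upper half of $K_Q$. The number of zeros in question is at most
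\[
\Sigma=\sum_{Q\in T^+}\ \sum_{Y(\beta)=0}\varphi_Q(\beta).
\]
The overlap of the sets $K_Q^*$ is bounded by an absolute constant. So \eqref{eq:sparse} gives $\E\Sigma\le C|T|+\kappa s/16$ when $\eta$ is small. Fix such an $\eta$. We have $\Sigma-\E\Sigma=(2\pi)^{-1}\sum_{T^+}\int\Gamma\,\Delta\varphi_Q$ and $|T^+|\le|T|+2s$. By the second bound in \eqref{eq:gamma},
\[
\Sigma-\E\Sigma\le C\lambda(|T|+2s)+(5|T|+\sqrt n)/\lambda
\]
except with probability $e^{-5|T|-\sqrt n}$. Choose $\lambda$ so that $2C\lambda\le\kappa/16$, and sum over the at most $50^N$ pairs $(T,\mathcal S)$ with $|T|=N$.
\end{proof}

\section{On Quotients of Blaschke Products}\label{sec:blaschke}

In this section $A$ is a deterministic set of $m\ge1$ nonreal points, with $A\cap\bar A=\emptyset$. If $f$ vanishes on $A$, then these zeros are reflected when $f$ is multiplied by
\[
B_A(z)=\prod_{\beta\in A}\frac{z-\bar\beta}{z-\beta}.
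\]

We first construct narrowband functions that vanish at all points of $A$ but one, with no separation assumption on $A$. The proof combines a divisible sandpile \cite{lp}, which is a form of partial balayage, with the Toeplitz-kernel approach to multipliers \cite{mp}.

\begin{theorem}\label{thm:interp}
There is an absolute constant $\kappa\in(0,1)$ such that, for every $A$, there is a function $\mu:\R\to[0,\kappa]$ with $\int\mu=m$, the same for $A$ and $\bar A$, with the following property. Put $E=\{\mu=\kappa\}$. Let $\alpha\in A$ and $r\ge1$ satisfy
\[
0<y_\alpha\le r,\qquad \big|[x_\alpha-2r,x_\alpha+2r]\setminus E\big|\ge r/2 .
\]
Let $\mathcal D$ be the disk of radius $8r$ about $\alpha$, and put
\[
J=\sum_{\beta\in A}\log^+\frac{8r}{|\alpha-\bar\beta|},\qquad \mu(\mathcal D)=\int_{\mathcal D\cap\R}\mu .
\]
Then there is an $f$ with spectrum in $[0,1/4]$, vanishing on $A\setminus\{\alpha\}$, such that $B_Af$ has residue one at $\alpha$ and
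\[
\|f\|_2\le(1+y_\alpha)^{-1/2}\exp\big(J+C\mu(\mathcal D)+C\big).
\]
\end{theorem}

\begin{proof}
\emph{Construction of $\mu$.} Let $p_y(t)=y/(\pi(t^2+y^2))$ and $\nu(t)=\sum_{\beta\in A}p_{|y_\beta|}(t-x_\beta)$. Iterate the monotone map $w\mapsto(\nu+p_1*w-\kappa)^+$, starting from zero. For an integer $j\ge m/\kappa$, the function $w^*=\nu+p_1*\nu+\dots+p_{j-1}*\nu$ satisfies
\[
\nu+p_1*w^*=w^*+p_j*\nu\le w^*+\kappa .
\]
So the iterates increase to a fixed point $w\le w^*$. Put
\[
\mu=\nu+p_1*w-w=\min(\kappa,\ \nu+p_1*w).
\]
Then $\int\mu=m$, $\mu(t)=O(t^{-2})$, and $p_1*w<\kappa$ outside $E$.

\emph{The potential.} Let
\[
u(z)=\sum_{\beta\in A}\log|z-\bar\beta|-\int\log|z-t|\,\mu(t)\dd t .
\]
On $\R$ we have $u=\log|\cdot|*(\nu-\mu)=-\rho*w\le0$, where $\rho(t)=\frac12\log(1+t^{-2})$. The function $u$ is subharmonic off $\R$ and tends to zero at infinity, so $u\le0$ on $\C$. Since $\int_0^1\rho(t+s)\dd s\le Cp_1(t)$, the mean of $-u$ over $[t,t+1]$ is at most $C$ whenever $t\notin E$.

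Let $g_{\mathcal D}\ge0$ be the Green function of $\mathcal D$. In $\mathcal D$,
\[
-u=\sum_{\bar\beta\in\mathcal D}g_{\mathcal D}(\cdot,\bar\beta)-\int_{\mathcal D\cap\R}g_{\mathcal D}(\cdot,t)\mu(t)\dd t+h ,
\]
where $h$ is harmonic, and $h\ge0$ because $u\le0$ on the boundary. Choose a uniform random point of $[x_\alpha-2r,x_\alpha+2r]\setminus E$, and add an independent uniform point of $[0,1]$. The resulting point $x'$ has density at most $2/r$, and $|x'-\alpha|\le4r$. Since $g_{\mathcal D}(x',t)\le\log(16r/|x'-t|)$, the mean of $h(x')$ is at most $C+C\mu(\mathcal D)$. Harnack's inequality gives $h(\alpha)\le3h(x')$. Hence
\begin{equation}\label{eq:u}
-u(\alpha)\le J+C\mu(\mathcal D)+C .
\end{equation}

\emph{A Toeplitz kernel.} Put $\phi(x)=-2\pi\int_x^\infty\mu$, so that $0\le\phi'\le2\pi\kappa$. We claim that there is $\Phi\in H^2$ such that $e^{i\phi}\Phi$ has spectrum in $(-\infty,1/4]$ and
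\begin{equation}\label{eq:Phi}
|\Phi(\alpha)|\ge1/2,\qquad\|\Phi\|_2\le C(1+y_\alpha)^{1/2}.
\end{equation}
Until $\kappa$ is fixed, the constants below do not depend on it. Let $\Pi_\xi$ project onto the frequencies above $\xi$. By convolution with a Schwartz kernel, $e^{-i\phi}$ is uniformly within $C\kappa/\xi$ of a function with spectrum in $[-\xi,\xi]$. Consider the operator $\Phi\mapsto\Pi_{1/4}(e^{i\phi}\Phi)$ from $H^2$ to $\Pi_{1/4}L^2$. Its adjoint is $v\mapsto\Pi_0(e^{-i\phi}v)$, which is bounded below by $1/2$ for small $\kappa$. So the operator has a right inverse of norm at most two.

Let $b=\max(y_\alpha,1/\kappa)$ and $\Phi_0(z)=i(y_\alpha+b)/(z-x_\alpha+ib)$. Then
\[
\Phi_0(\alpha)=1,\qquad\|\Phi_0\|_2\le C\sqrt b,\qquad\|(e^{i\phi}\Phi_0)'\|_2\le C\kappa\sqrt b .
\]
Thus there is $\Phi_1\in H^2$ with $\Pi_{1/4}(e^{i\phi}\Phi_1)=\Pi_{1/4}(e^{i\phi}\Phi_0)$ and $\|\Phi_1\|_2\le C\kappa\sqrt b$. If $y_\alpha\ge1$, then $|\Phi_1(\alpha)|\le y_\alpha^{-1/2}\|\Phi_1\|_2\le C\sqrt\kappa$. If $y_\alpha<1$, then for $\xi\ge1$,
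\[
\|\Pi_\xi\Phi_1\|_2\le\|\Pi_{\xi/2}(e^{i\phi}\Phi_1)\|_2+\frac{C\kappa}{\xi}\|\Phi_1\|_2\le\frac{C\sqrt\kappa}{\xi}.
\]
Summing over dyadic frequency bands gives $|\Phi_1(\alpha)|\le\|\hat\Phi_1\|_1\le C\sqrt\kappa$ again. Fix $\kappa$ so small that this is at most $1/2$. Then $\Phi=\Phi_0-\Phi_1$ satisfies \eqref{eq:Phi}.

\emph{Construction of $f$.} In the upper and lower half-planes, respectively, define
\[
F_\pm(z)=\prod_{\beta\in A}(z-\beta)\,\exp\Big(-\int\log(z-t)\,\mu(t)\dd t\Big),
\]
with the principal logarithm. Then $|F_\pm(z)|=e^{u(\bar z)}\le1$, and $F_+=e^{i\phi}F_-$ on $\R$. The two expressions
\[
f_0=F_+\Phi=F_-\cdot e^{i\phi}\Phi
\]
show that $f_0$ has spectrum in $[0,1/4]$. They also give its entire extension in the two half-planes, so $f_0$ vanishes on $A$.

The function $f_1=f_0/(z-\alpha)$ again has spectrum in $[0,1/4]$. Its transform is the convolution of $\hat f_0$ with $ie^{-i\omega\alpha}1_{\omega<0}$, and only the values of this kernel on $[-1/4,0]$ matter. So
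\[
\|f_1\|_2\le\min(1/4,1/y_\alpha)\|\Phi\|_2\le C(1+y_\alpha)^{-1/2}.
\]
The residue of $B_Af_1$ at $\alpha$ has modulus $e^{u(\alpha)}|\Phi(\alpha)|$. Divide $f_1$ by this residue, and use \eqref{eq:u}.
\end{proof}

We now attach a tree to $A$. Assume that $A\subset I\times[-n,n]$ and $m\le\kappa n/2$. Call a dyadic $Q\subset I$ \emph{heavy} if $|Q\cap E|>|Q|/2$. Since $|E|\le m/\kappa$, the interval $I$ is not heavy. If $\alpha\in A$ lies in $Q\times[-|Q|,|Q|]$ for a maximal heavy $Q$, put $Q(\alpha)=Q$. Otherwise, let $Q(\alpha)$ be the interval whose cell contains $\alpha$; this interval is not heavy. Put $r_\alpha=|Q(\alpha)|$.

Let $T=T(A)$ be the smallest tree containing every $Q(\alpha)$, and let $\mathcal S$ consist of the heavy intervals $Q(\alpha)$. In the notation of Theorem~\ref{thm:typical}, $A$ lies in the cells of $T^+$, and
\begin{equation}\label{eq:s}
s\le2m/\kappa .
\end{equation}

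Theorem~\ref{thm:interp} applies to every $\alpha\in A$ with $y_\alpha>0$, with $r=r_\alpha$, because $Q(\alpha)$ or its parent is not heavy. Write $\mathcal D_\alpha$, $J_\alpha$ and $f_\alpha$ for the resulting objects. If $Q(\alpha)$ is not heavy, then $r_\alpha\le2(1+y_\alpha)$. If it is heavy, then $r_\alpha\le2\mu(\mathcal D_\alpha)/\kappa$. In either case,
\begin{equation}\label{eq:f}
\|f_\alpha\|_2\le r_\alpha^{-1/2}\exp\big(J_\alpha+C\mu(\mathcal D_\alpha)+C\big).
\end{equation}

Next we select well-separated points of $A$, called \emph{witnesses}. Let $R\ge100$ be an absolute constant, to be fixed in \eqref{eq:rows}. Scan $A$ in order of increasing $r_\alpha$, breaking ties by $(x_\alpha,|y_\alpha|)$. Let $d_\alpha$ be the least value of $|x_\alpha-x_\beta|$ over the witnesses $\beta$ already chosen, with $d_\alpha=6Rn$ for the first point. Make $\alpha$ a witness if $d_\alpha\ge2Rr_\alpha$. For a witness, let $\ell_\alpha$ be the largest power of two not exceeding $d_\alpha/R$, and put $\Lambda_\alpha=\log_2(\ell_\alpha/r_\alpha)\ge1$. If the witness $\alpha$ precedes the witness $\beta$, then
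\begin{equation}\label{eq:sep}
|x_\alpha-x_\beta|\ge R\ell_\beta\ge2R\max(r_\alpha,r_\beta).
\end{equation}

The witnesses account for the size of the tree. Indeed, a member of $T$ of length $\ell$ lies within $3R\ell$ of $x_\alpha$ for some witness with $r_\alpha\le\ell$. If these neighborhoods are added in the scanning order, each enlarges their union by at most $\min(6R\ell,d_\alpha)$. Summing over dyadic $\ell$ gives
\begin{equation}\label{eq:tree}
|T|\le\sum_\alpha\sum_{\ell\ge r_\alpha}\min(6R,d_\alpha/\ell)\le10R\sum_\alpha\Lambda_\alpha ,
\end{equation}
where $\alpha$ runs over the witnesses.

Let $\delta>0$, and let $C_1$ be a constant, independent of $k$ and $\delta$, to be fixed in Sec.~\ref{sec:unique}. We call $A$ \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $\delta n\le m\le\kappa n/2$ and $m\le C_1|T|$;
\item[(A2)] the witnesses with $y_\alpha>0$ carry at least half of $\sum_\alpha\Lambda_\alpha$;
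\item[(A3)] the sum of $J_\alpha$ over these witnesses is at most $C_1|T|$.
\end{enumerate}

Let $\mathcal H$ be the Cameron--Martin space of $Y$. It consists of the functions $v$ with spectrum in $[-1,1]$ and $\|v\|_{\mathcal H}=\|\hat v/G\|_2<\infty$. Let $\mathcal H_A$ be the subspace of functions vanishing on $A$, and define
\[
\mathsf T_Av=\big(\tau_Q(B_Av)\big)_{Q\in T,\ |Q|\le\log n}.
\]
The next theorem measures how much the reflection of $A$ leaks into the notch.

\begin{theorem}\label{thm:singular}
Let $n$ be sufficiently large in terms of $\delta$, and let $A$ be admissible. For some $d\ge1$, the $d$ largest singular values of $\mathsf T_A$ on $\mathcal H_A$ satisfy
\[
s_1\cdots s_d\ge e^{(ck-C)|T|}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sep}, at most $1+n/\ell$ witnesses have $\ell_\alpha=\ell$, and always $\ell_\alpha\le4n$. So the witnesses with $\ell_\alpha>\log n$ contribute $o(n)$ to $\sum\Lambda_\alpha$. Let $\mathcal W$ be the set of witnesses with $y_\alpha>0$ and $\ell_\alpha\le\log n$, and let $d=|\mathcal W|$. By (A1), (A2) and \eqref{eq:tree},
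\begin{equation}\label{eq:gain}
\sum_{\alpha\in\mathcal W}\Lambda_\alpha\ge\frac{|T|}{40R}.
\end{equation}

\emph{Inputs.} For $\alpha\in\mathcal W$, put
\[
v_\alpha(z)=\big(e^{i(z-\alpha)/(4r_\alpha)}-e^{-i(z-\alpha)/2}\big)f_\alpha(z).
\]
This function vanishes on $A$. Its spectrum lies in $[-1/2,-1/4]\cup[1/(4r_\alpha),1/2]$, where $|G|\ge cr_\alpha^{-k}$. By \eqref{eq:f},
\begin{equation}\label{eq:v}
\|v_\alpha\|_{\mathcal H}\le r_\alpha^{k-1/2}\exp\big(J_\alpha+C\mu(\mathcal D_\alpha)+C\big).
\end{equation}
The function $B_Af_\alpha-1/(z-\alpha)$ is entire, and by the Paley--Wiener theorem its spectrum lies in $[0,1/4]$. Therefore $B_Av_\alpha$ equals $i\int_{-1/2}^{1/(4r_\alpha)}e^{i\omega(z-\alpha)}\dd\omega$ plus a function with no spectrum in $(-1/4,0)$. By \eqref{eq:test}, for every $Q$,
\begin{equation}\label{eq:leak}
\tau_Q(B_Av_\alpha)=i|Q|^{k-1/2}\,\psi\Big(\frac{x_Q-\alpha}{|Q|}\Big).
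\end{equation}

\emph{Outputs.} Fix $\alpha\in\mathcal W$, and let $\mathcal F=\{\beta\in\mathcal W:\ell_\beta\ge\ell_\alpha\}$. For $\beta\in\mathcal F$, put $h_\beta=\max(\ell_\alpha,r_\beta)\le\log n$, and let $Q_\beta\in T$ be the interval of length $h_\beta$ that contains $x_\beta$. By \eqref{eq:sep}, distinct $\beta,\gamma\in\mathcal F$ satisfy $|x_\beta-x_\gamma|\ge R\max(h_\beta,h_\gamma)$. Consider the matrix
\[
\Psi_{\gamma\beta}=\psi\big((x_{Q_\gamma}-\beta)/h_\gamma\big),\qquad\beta,\gamma\in\mathcal F .
\]
We have $|\psi(\zeta)|\ge c_0>0$ for $|\zeta|\le2$, and $|\psi(\zeta)|\le C|\zeta|^{-2}$ in the lower half-plane. So $|\Psi_{\gamma\gamma}|\ge c_0$. The intervals of length $Rh_\beta$ centered at the points $x_\beta$ do not overlap, and hence
\begin{equation}\label{eq:rows}
\sum_{\beta\ne\gamma}h_\beta|\Psi_{\gamma\beta}|
\le\frac{Ch_\gamma^2}{R}\int_{|t|\ge Rh_\gamma/2}\frac{\dd t}{t^2}
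\le\frac{c_0}2h_\gamma
\end{equation}
for a large absolute $R$. Every row vector $a$ thus satisfies $\sum h_\beta|(a\Psi)_\beta|\ge\frac{c_0}2\sum h_\gamma|a_\gamma|$. In particular, $\Psi$ is invertible. Choose $a$ so that $a\Psi$ is the unit vector at $\alpha$. Since $h_\alpha=\ell_\alpha$ is the smallest weight, $\sum|a_\gamma|\le2/c_0$.

Form the combination of coordinates of $\mathsf T_A$ with coefficients $-ia_\gamma h_\gamma^{1/2-k}$ at $Q_\gamma$. Its coefficient vector has norm at most $C\ell_\alpha^{1/2-k}$. By \eqref{eq:leak}, it takes the value one on $v_\alpha$, and the value zero on every other $v_\beta$ with $\ell_\beta\ge\ell_\alpha$.

\emph{The determinant.} Order $\mathcal W$ by $\ell_\alpha$. The matrix of these $d$ combinations, evaluated on the $d$ inputs, is triangular with unit diagonal. The $d$th exterior power of $\mathsf T_A$ has norm $s_1\cdots s_d$, so Hadamard's inequality gives
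\[
1\le s_1\cdots s_d\prod_{\alpha\in\mathcal W}C\ell_\alpha^{1/2-k}\|v_\alpha\|_{\mathcal H}.
\]
The disks $\mathcal D_\alpha$ are disjoint, so $\sum\mu(\mathcal D_\alpha)\le m$. Also $d\le m$. The theorem follows from \eqref{eq:gain}, \eqref{eq:v}, (A1) and (A3).
\end{proof}

\section{Recovery of the Phase}\label{sec:unique}

We use the weighted Kac--Rice formula \cite[Ch.~6]{aw}, \cite[Sec.~3.4]{hkpv}. For measurable $F\ge0$, it states that
\begin{equation}\label{eq:rice}
\E\sum_{A}F(A,Y)=\E\sum_A\E_A F(A,\cdot).
\end{equation}
Both sums run over the finite sets $A$ of zeros of $Y$. The expectation $\E_A$ refers to the law $\mathbb P_A$ obtained by conditioning $Y$ to vanish on $A$, weighting by $\prod_{\alpha\in A}|Y'(\alpha)|^2$, and normalizing.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\emph{Step 1: the reflected zeros.} Writing $Y$ as a Wiener integral over $[-1,1]$ and integrating by parts shows that $e^{iz}Y(z)/(z+i)$ is almost surely bounded in the upper half-plane. By \eqref{eq:sigma} and the Borel--Cantelli lemma, $j^{-1}\log|Y(ij)|\to1$ along the positive integers. This bounded function is also analytic across $\R$, so its canonical factorization \cite[Ch.~II]{garnett} has no singular factor. The same holds for $\tilde Y$, and the outer factors agree. Hence $\tilde Y/Y$ is a unimodular constant times a quotient of two Blaschke products.

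Let $A_\infty$ be the set of poles of $\tilde Y/Y$. Then $Y$ vanishes on $A_\infty$, $\tilde Y$ vanishes on $\bar A_\infty$, and $A_\infty\cap\bar A_\infty=\emptyset$. Exchanging $Y$ and $\tilde Y$ conjugates $A_\infty$. We must show that $A_\infty$ is almost surely empty.

Suppose it is not. Let $A=A_\infty\cap(I\times[-n,n])$ and $m=|A|$. By stationarity and Birkhoff's theorem, there is $\delta>0$ such that $m\ge\delta n$ with probability at least $\delta$, for all large $n$. In Steps 2 and 3 we work on this event, and assume that both $Y$ and $\tilde Y$ satisfy the conclusions of Theorem~\ref{thm:typical}.

\emph{Step 2: $A$ or $\bar A$ is admissible.} Each point of $A$ is an upper zero of $Y$ or the conjugate of an upper zero of $\tilde Y$. Theorem~\ref{thm:typical}(ii), with $T=\mathcal S=\{I\}$, gives $m\le\kappa n/4+C\sqrt n\le\kappa n/2$. So $T=T(A)$ is defined. A second application, together with \eqref{eq:s}, gives
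\[
m\le\kappa s/4+C(|T|+\sqrt n)\le m/2+C(|T|+\sqrt n).
\]
For large $n$, this proves (A1), and also $\sqrt n\le|T|$. The tree and the choice of witnesses respect conjugation. After exchanging $Y$ and $\tilde Y$ if necessary, (A2) therefore holds.

For (A3), apply Jensen's formula to $\tilde Y$, which vanishes on $\bar A$. Let $\tilde M_Q$ and $\tilde D_Q$ refer to $\tilde Y$, and let $\alpha$ be an upper witness. Since $\tilde Y(\bar\alpha)=0$, we have $\log(\sigma(\alpha)/|\tilde Y(\alpha)|)\le\tilde D_Q$ for the cell $K_Q$ containing $\alpha$. If $Q(\alpha)$ is not heavy, then Jensen's formula on the disk of radius $r_\alpha/8$, where $\log\sigma$ is affine up to a bounded error, gives
\[
J_\alpha\le|\bar A\cap\mathcal D_\alpha|\log64+\tilde M_{Q(\alpha)}+\tilde D_{Q(\alpha)}+C .
\]
If $Q(\alpha)$ is heavy, then Jensen's formula on $\mathcal D_\alpha$ and the Lipschitz bound on $\log\sigma$ give
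\[
J_\alpha\le8r_\alpha+\sum_Q(\tilde M_Q+\tilde D_Q).
\]
Here $Q$ runs over the dyadic intervals of length at most $16r_\alpha$ that meet $[x_\alpha-8r_\alpha,x_\alpha+8r_\alpha]$. There are at most $Cr_\alpha$ of them, and they form a connected family containing $Q(\alpha)$.

By \eqref{eq:sep}, different witnesses use different intervals. Together with $T$, all these intervals form a connected family of size at most $|T|+Cs\le C|T|$. Theorem~\ref{thm:typical}(i) now gives (A3). This fixes $C_1$, independently of $k$ and $\delta$.

\emph{Step 3: the reflected waveform passes the tests.} On $\R$ we have $\tilde Y=e^{i\theta}B_AY$, where $\theta$ is real and
\[
|\theta'(t)|\le\sum\frac{2|y_\beta|}{|t-\beta|^2}.
\]
The sum runs over the zeros of $Y$ outside $I\times[-n,n]$. Suppose that $t$ is at distance at least $\sqrt n$ from $\R\setminus I$. Since $\E N_Q\le C$, the cells of length $\ell$ contribute at most $C/(\sqrt n+\ell)$ in expectation. Hence $\E|\theta'(t)|\le Cn^{-1/2}\log n$. If $x_Q$ is at distance at least $2\sqrt n$ from $\R\setminus I$, it follows that, for all real $t$,
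\[
\E|e^{i\theta(t)}-e^{i\theta(x_Q)}|^4\le C|t-x_Q|\,n^{-1/2}\log n .
\]
For $|Q|\le\log n$, the inequalities of Minkowski and H\"older, applied to \eqref{eq:test}, then give
\[
\E\big|\tau_Q(B_AY)-e^{-i\theta(x_Q)}\tau_Q(\tilde Y)\big|^2\le Cn^{-1/4}(\log n)^{2k+2}.
\]
For the $O(\sqrt n)$ such intervals nearer to the ends of $I$, the same bound holds without the factor $n^{-1/4}$. The total squared error is therefore $o(n)$ in expectation. Recall that $|T|\ge\delta n/C_1$, and apply Theorem~\ref{thm:typical}(i) to $\tilde Y$. Outside an event of vanishing probability, we obtain
\begin{equation}\label{eq:pass}
\|\mathsf T_AY\|^2\le C_2|T(A)| ,
\end{equation}
where $C_2$ is independent of $k$ and $\delta$.

The processes $Y$ and $\tilde Y$ have the same law. So, for large $n$, with probability at least $\delta/4$, some admissible set $A$ of zeros of $Y$ satisfies \eqref{eq:pass}.

\emph{Step 4: such sets are unlikely.} Fix an admissible $A$ with $|T(A)|=N$. Conditioned to vanish on $A$, the process $Y$ is $\sum_j\zeta_je_j$, where $(e_j)$ is an orthonormal basis of $\mathcal H_A$ and the $\zeta_j$ are i.i.d.\ standard Gaussian. Take $e_1,\dots,e_d$ to be the singular vectors of Theorem~\ref{thm:singular}. With the other coordinates fixed, $\prod_{\alpha\in A}Y'(\alpha)$ is a holomorphic polynomial $F$ in $\zeta=(\zeta_1,\dots,\zeta_d)$. The monomials are orthogonal for the Gaussian measure, so the Cauchy--Schwarz inequality gives the pointwise bound
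\[
|F(\zeta)|^2e^{-\|\zeta\|^2}\le\pi^{-d}\int_{\C^d}|F(\zeta')|^2e^{-\|\zeta'\|^2}\dd\zeta' .
\]
Thus the density of $\zeta$ under $\mathbb P_A$ is at most $\pi^{-d}$. Since $\|\mathsf T_AY\|^2\ge\sum_{j\le d}s_j^2|\zeta_j|^2$,
\[
\mathbb P_A\big(\|\mathsf T_AY\|^2\le C_2N\big)
\le e^{C_2N}\,\E_Ae^{-\|\mathsf T_AY\|^2}
\le\frac{e^{C_2N}}{(s_1\cdots s_d)^2}\le e^{(C-ck)N}.
\]

An admissible set with $|T(A)|=N$ has at most $C_1N$ points, and they lie in the cells of a tree $T^+$ of size at most $CN$. There are at most $e^{CN}$ such trees. A set of $j$ points has at most $\lambda_0^{-C_1N}e^{\lambda_0j}$ subsets of size at most $C_1N$. By Theorem~\ref{thm:moments}, the expected number of admissible sets of zeros with $|T(A)|=N$ is therefore at most $e^{CN}$.

By \eqref{eq:rice}, the event at the end of Step~3 has probability at most
\[
\sum_{N\ge\delta n/C_1}e^{(C-ck)N}.
\]
The constants do not depend on $k$ or $\delta$. For $k\ge k_0=(C+1)/c$, the sum tends to zero as $n\to\infty$. This contradicts Step~3.
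\end{proof}

The next theorem shows that the conclusion fails without the notch.

\begin{theorem}\label{thm:nonotch}
Replace $G$ in \eqref{eq:cov} by $1$ or by $G_0$. Then every Borel set of entire functions that contains $Y$ with probability one contains two nonproportional functions with the same magnitude on $\R$.
\end{theorem}

\begin{proof}
Let $\alpha\notin\R$ and $f\in\mathcal H_{\{\alpha\}}$. Then $B_{\{\alpha\}}f=f+2iy_\alpha f/(z-\alpha)$, and the transform of $f/(z-\alpha)$ is
\[
i\int_\omega^1e^{i(\omega'-\omega)\alpha}\hat f(\omega')\dd\omega'
=-i\int_{-1}^\omega e^{i(\omega'-\omega)\alpha}\hat f(\omega')\dd\omega' .
\]
For both filters, the function $|G(\omega)|^{-2}\min(\int_{-1}^\omega|G|^2,\int_\omega^1|G|^2)$ is integrable on $[-1,1]$. So multiplication by $B_{\{\alpha\}}$ is a bounded bijection from $\mathcal H_{\{\alpha\}}$ to $\mathcal H_{\{\bar\alpha\}}$, and it differs from the inclusion into $\mathcal H$ by a Hilbert--Schmidt operator. By the Feldman--H\'ajek theorem \cite{bogachev}, it carries $\mathbb P_{\{\alpha\}}$ to a law equivalent to $\mathbb P_{\{\bar\alpha\}}$. By \eqref{eq:rice}, the given set has full $\mathbb P_{\{\bar\alpha\}}$-measure for almost every $\alpha$. By \eqref{eq:rice} again, it almost surely contains $B_{\{\alpha\}}Y$ for every zero $\alpha$ of $Y$.
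\end{proof}

\section{Achieving the Coherent Capacity}\label{sec:capacity}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
The samples are a randomized function of $(Z_j)$, so $C_{\rm sld}(P,\varepsilon)\le\log(1+P)$. For the lower bound, draw the codewords with i.i.d.\ Gaussian entries of variance $P$. The usual arbitrarily small reduction of this variance enforces the power constraint.

\emph{A local estimator.} Suppose first that the transmitted word is extended to a two-sided i.i.d.\ sequence, so that $Y$ is stationary. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $|Y|$. The pair is jointly stationary, so Theorem~\ref{thm:unique} applies. Since $G\ne0$ almost everywhere, each $Z_j$ is an almost sure limit of linear combinations of values of $Y$. For any $L$, the vector
\[
U=(Z_1,\dots,Z_L)\,\bar Z_1/|Z_1|
\]
is thus the same for $Y$ and $\tilde Y$. Hence it is a measurable function of $|Y|$. The stationary process $|Y|^2$ has spectrum in $[-2,2]$, with no atoms at the endpoints, so it is determined by its samples at the points $\pi l/2$.

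Fix $\gamma\in(0,1/4)$. There is then a bounded Lipschitz function $\hat U$ of finitely many of these samples with
\[
\E\|\hat U-U\|^2<\gamma^2L .
\]
This inequality persists for the noisy samples when $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $n$. Let $L$ divide $n$, and apply shifts of $\hat U$ to the $n/L$ consecutive blocks. By the ergodic theorem, the total squared error divided by $n$ converges to a number less than $\gamma^2$.

Now remove the extension of the codeword. The samples of $g$ are square summable, so the resulting change in $Y(\pi l/2)$ tends to zero in mean square as $\min(l,2n-l)\to\infty$. Only boundedly many blocks need samples outside $1\le l\le2n$, and those samples may be replaced by zero. As $\hat U$ is bounded and Lipschitz, the total squared error is still less than $\gamma^2n$ with probability tending to one.

\emph{Decoding.} Fix an integer $q\ge\pi\sqrt{1+P}/\gamma$. Multiplying each estimated block by each $q$th root of unity gives $q^{n/L}$ candidates $\hat Z\in\C^n$. With probability tending to one, some candidate is within $3\gamma\sqrt n$ of $(Z_1,\dots,Z_n)$. Say that a codeword $X$ \emph{fits} if some candidate satisfies
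\[
\|\hat Z\|\ge(\sqrt{1+P}-4\gamma)\sqrt n,\qquad\|\hat Z-X\|\le(1+4\gamma)\sqrt n .
\]
The decoder outputs the codeword that fits, if there is exactly one. The transmitted word fits with probability tending to one. Any other word $X'$ is independent of the candidates, and it fits a given candidate with probability at most
\[
e^{(1+4\gamma)^2n}\,\E e^{-\|X'-\hat Z\|^2}
=\frac{e^{(1+4\gamma)^2n-\|\hat Z\|^2/(1+P)}}{(1+P)^n}
\le\frac{e^{16\gamma n}}{(1+P)^n}.
\]
By the union bound,
\[
C_{\rm sld}(P,\varepsilon)\ge\log(1+P)-16\gamma-\frac{\log q}{L},\qquad0\le\varepsilon\le\varepsilon_0 .
\]
Take $\gamma$ small and then $L$ large. The argument used $G$ only through $|G|$, so an all-pass factor changes nothing.
\end{proof}

\section{Discussion}\label{sec:discussion}

The filter \eqref{eq:filter} leaves the number of bandlimited waveforms with a given magnitude unchanged, so the counting arguments of \cite{ms,tk} would still allow a loss of one bit. Theorem~\ref{thm:capacity} shows that the actual loss is zero. The loss depends on how probability is distributed among those waveforms, and a linear filter can concentrate all of it on one of them.

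The result is an existence theorem. We have not evaluated $\eta$ or $k_0$, the decoder is not efficient, and the proof gives no rate of convergence as $\varepsilon\to0$. The filter attenuates most of the band, so the result concerns links in which optical noise dominates electrical noise.

It would be interesting to find the least notch order that can give zero loss. The following argument is only a heuristic. Zeros within a distance $y$ of the real axis occur about once per time $1/y$, and reflecting one of them leaks an amplitude of order $y$. Over that time, a notch of order $k$ resolves amplitudes of order $y^{k-1/2}$. This suggests a threshold at $k=3/2$, so that simple nulls would never suffice while sufficiently many double nulls might. We have proved neither statement.

\begin{thebibliography}{99}
\bibitem{akutowicz} E.~J. Akutowicz, ``On the determination of the phase of a Fourier integral, I,'' \emph{Trans. Amer. Math. Soc.}, vol.~83, pp.~179--192, 1956.
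\bibitem{walther} A.~Walther, ``The question of phase retrieval in optics,'' \emph{Optica Acta}, vol.~10, pp.~41--49, 1963.
\bibitem{ms} A.~Mecozzi and M.~Shtaif, ``Information capacity of direct detection optical transmission systems,'' \emph{J. Lightw. Technol.}, vol.~36, pp.~689--694, 2018.
\bibitem{tk} A.~Tasbihi and F.~R. Kschischang, ``On the capacity of waveform channels under square-law detection of time-limited signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:2001.08138.
\bibitem{plabst} D.~Plabst, M.~Akrout, T.~Prinz, A.~Mezghani, and G.~Kramer, ``Information rates of approximate message passing for bandlimited direct-detection channels,'' arXiv:2508.01438.
\bibitem{kk} A.~Mecozzi, C.~Antonelli, and M.~Shtaif, ``Kramers--Kronig coherent receiver,'' \emph{Optica}, vol.~3, pp.~1220--1227, 2016.
\bibitem{zhu} H.~Zhu \emph{et al.}, ``Silicon photonic integrated carrier-extracted self-coherent receiver,'' 2026. Available: \texttt{flip.lab.westlake.edu.cn/202603.pdf}.
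\bibitem{chen} H.~Chen \emph{et al.}, ``Dual polarization full-field signal waveform reconstruction using intensity only measurements for coherent communications,'' arXiv:1912.02156.
\bibitem{bp} R.~Beinert and G.~Plonka, ``Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain,'' arXiv:1604.04493.
\bibitem{gp} S.~Ghosh and Y.~Peres, ``Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues,'' \emph{Duke Math. J.}, vol.~166, pp.~1789--1858, 2017.
\bibitem{fs} J.~Fr\"ohlich and T.~Spencer, ``The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy,'' \emph{Commun. Math. Phys.}, vol.~84, pp.~87--101, 1982.
\bibitem{hkpv} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. Amer. Math. Soc., 2009.
\bibitem{cdp} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015; arXiv:1306.2410.
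\bibitem{lp} L.~Levine and Y.~Peres, ``Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile,'' \emph{Potential Anal.}, vol.~30, pp.~1--27, 2009.
\bibitem{mp} N.~Makarov and A.~Poltoratski, ``Beurling--Malliavin theory for Toeplitz kernels,'' \emph{Invent. Math.}, vol.~180, pp.~443--480, 2010.
\bibitem{aw} J.-M. Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Springer, 2007.
\bibitem{bogachev} V.~I. Bogachev, \emph{Gaussian Measures}. Amer. Math. Soc., 1998.
\end{thebibliography}

\end{document}
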